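# Pooled noisy longitudinal data as an independent sample from a Gaussian random law: sharp thresholds in the number of visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many procedures for longitudinal data pool all records and ignore which subject produced them. Their behaviour between sparse and dense sampling has been studied one statistic at a time. We approximate the law of the entire pooled sample in total variation. Records are assumed to be i.i.d. given the subject, with densities that have a positive lower bound and an envelope with finite moments. This covers bounded trajectories observed at random times through Gaussian, binary or Poisson responses. With $n$ subjects and $m=o(n^{1/2})$ visits each, the pooled sample is indistinguishable from an i.i.d. sample drawn from a Gaussian perturbation of the marginal law. For exponential-family responses and bounded trajectories in a Sobolev ball of order $\alpha$, this approximation holds uniformly if and only if $m=o(n^{\alpha+1/2})$ when $\alpha<1/2$, $m=o(n/\log n)$ when $\alpha=1/2$, and $m=o(n)$ when $\alpha>1/2$. Beyond these thresholds no approximation based on the joint law of two records is uniformly valid. For $\alpha>1/2$ and $m=o(n)$, we deduce that every simultaneous band computed from pooled records in windows of width $h\to0$ has asymptotically the same coverage as under independent sampling if $mh\log(1/h)\to0$. This condition cannot be relaxed to boundedness.

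*Keywords:* de Finetti approximation; longitudinal data; maximum deviation; phase transition; simultaneous confidence band; total variation

## 1. Introduction

In a longitudinal study, subject $i$ is seen at irregular times $t_{i1},\dots,t_{im_i}$, and each visit produces a record such as $W_{ij}=(t_{ij},Y_{ij})$. A basic model is

$$Y_{ij}=Z_i(t_{ij})+e_{ij},\qquad 1\le i\le n,\quad 1\le j\le m_i, \tag{1.1}$$

where $Z_i$ is a random trajectory and $e_{ij}$ is measurement error. Within-subject dependence is hard to estimate, so analysts often pool the $N=\sum_i m_i$ records and apply a method designed for independent data. It is then important to know how the distribution of the output differs from the one predicted by the theory for independent data.

For kernel smoothing of sparse data there is no difference to first order, either pointwise [13, 16] or simultaneously [7, 21]. In particular, Cao, Liu and Zhou [7] showed that the maximum deviation of a local linear estimator has the same Gumbel limit as under independence, and they calibrated confidence bands by simulating independent records. They allowed $m_i$ to grow slowly, and asked at what rate of growth the limit changes. The same question arises for every procedure that pools records. Linearization treats one procedure at a time, and each new one needs a new proof.

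In this paper we study the pooled sample itself, under a boundedness condition on the subject-level laws that measurement error typically supplies when trajectories are bounded. We show that, up to a small error in total variation, the pooled sample can be generated in two steps. First, perturb the marginal law of a record by one Gaussian random function. Second, draw $N$ independent records from the perturbed law. The covariance of the perturbation is determined by the joint law of two records from one subject, and no other feature of the dependence matters.

We also find the exact range of this description. Suppose each subject has $m$ visits, the responses follow an exponential family, and the trajectories are bounded and lie in a Sobolev ball of order $\alpha$. The description is uniformly valid exactly in the following ranges.

| Smoothness | Number of visits |
|---|---|
| $0\le\alpha<1/2$ | $m=o(n^{\alpha+1/2})$ |
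| $\alpha=1/2$ | $m=o(n/\log n)$ |
| $\alpha>1/2$ | $m=o(n)$ |

All three ranges extend well past the familiar sparse-to-dense boundary $m\asymp n^{1/4}$. For $\alpha>1/2$ we use the approximation to answer the question of [7] for all local procedures at once. Their simultaneous coverage is unaffected by the dependence while $mh\log(1/h)\to0$, and it can change as soon as this quantity has a positive limit.

The proof first replaces the subjects, one at a time, by small perturbations shared by all records. It then shows that the sum of these perturbations, seen through $N$ independent draws, is close to Gaussian. Ordinary Lindeberg replacement loses logarithmic factors in this second step. We avoid the loss with Bergström's second-order identity [3], a second-moment calculation of the kind used in [14], and Poisson smoothing in a convolution algebra, as in [19]. High-dimensional central limit theorems in strong metrics are studied in [10].

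Sparse-to-dense transitions in rates and pointwise limits are described in [2, 6, 20]. Cai and Hu [5] obtained Gaussian approximations across the transition for spline and series estimators of the mean. Results on whole unlabelled samples come from a different literature. Finite de Finetti theorems [8] approximate a small part of an exchangeable sample. The broken sample problem [1, 12, 15] concerns contiguity when the links between pairs of observations are lost. The closest result is that of Han and Niles-Weed [11]. Applied conditionally on the subjects, it bounds the $\chi^2$ divergence between the pooled sample and an i.i.d. sample by a constant. Such a bound transfers convergence in probability. Transferring distributions and coverage probabilities requires an error that tends to zero, which we obtain by averaging over the subjects.

Section 2 states the approximation and its thresholds. Section 3 gives consequences for inference, and Section 4 concludes. Proofs are in the Appendix.

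## 2. Theory and methods

Let $\Theta_1,\dots,\Theta_n$ be independent copies of a random probability measure $\Theta$ on a standard Borel space $S$. Given these measures, the records are independent and $W_{ij}\sim\Theta_i$. Model (1.1) has this form when the visit times and errors are i.i.d. and independent of the trajectories.

Let $Q$ be the law of the $N\ge2$ records listed in uniformly random order, and let $P=\mathsf E\Theta$. For a signed measure, $\|\cdot\|$ denotes its total variation norm. We need one assumption.

**(A1)** There are a probability measure $R$, a constant $c>0$ and a function $F\in\bigcap_{s<\infty}L^s(R)$ such that $\Theta$ has a density $q$ with respect to $R$ satisfying $c\le q\le F$.

Put $\bar q=\mathsf Eq$ and $v=q-\bar q$. Then $v$ is a random element of
$$H=\Big\{u\in L^2(R):\int u\,dR=0\Big\},$$
whose norm we write as $|\cdot|$. Let $T=\mathsf E(v\otimes v)$, and let $G$ be a centred Gaussian element of $H$ with covariance $T$. Define

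$$m=\max_i m_i,\qquad \delta=\frac m{\sqrt N},\qquad \kappa_i=\frac{m_i(m_i-1)}{N-1},\qquad \kappa=\sum_i\kappa_i,$$

and set $w_i=(\kappa_i/N)^{1/2}$ and $\tau=(\kappa/N)^{1/2}$. Note that $\kappa_i\le m_i^2/N\le\delta^2$ and $\kappa\le m$. If all $m_i=m$, then $\delta^2=m/n$ and $\kappa$ is close to $m-1$.

To keep perturbed densities positive, let $[u]$ be $u$ clipped to $[-\epsilon_N,\epsilon_N]$, where $\epsilon_N=cN^{-1/8}/8$. Put

$$u^\flat=[u]-\int[u]\,dR,\qquad P_u=(\bar q+u^\flat)R .$$

Then $P_u$ is a probability measure for every $u\in H$. Finally, let

$$b(x)=\mathsf E\langle v,(I+xT)^{-1}v\rangle^2,\qquad J(\kappa)=\int_0^\kappa b(x)\,dx .$$

**Theorem 1.** *Under* (A1), *there is a constant $C$, depending only on $c$ and the moments of $F$, such that the following hold for all $n$ and $m_1,\dots,m_n$.*

(i) *With $V=\sum_iw_iv_i$, where $v_i$ are independent copies of $v$,*
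$$\|Q-\mathsf EP_V^{\,N}\|\le C\delta .$$

(ii) *With $Q^G=\mathsf EP_{\tau G}^{\,N}$,*
$$\|Q-Q^G\|\le C\delta\sqrt{1+J(\kappa)} .$$

Condition (A1) involves no smoothness and no mixing. The lower bound says that part of the randomness in a record is common to all subjects. Since $J(\kappa)\le |F|^4\kappa$, the error in (ii) is always $O(m/\sqrt n)$ for a balanced design. The perturbation cannot be omitted: it accounts for the term $(N-1)\kappa\langle\phi,T\phi\rangle$ in the variance of $\sum_{ij}\phi(W_{ij})$, for bounded $\phi\in H$.

We now specialize to trajectories. Let $\varphi_0=1$ and $\varphi_l(t)=\sqrt2\cos(\pi lt)$, and put $\|z\|_\alpha^2=\sum_{l\ge0}(1+l)^{2\alpha}(\int_0^1z\varphi_l)^2$.

**(A2)** The visit times are i.i.d., independent of the i.i.d. trajectories $Z_i$, with a density $f$ on $[0,1]$ bounded away from zero and infinity. Given the times and trajectories, the responses are independent, and $Y_{ij}$ has density $p_z(y)=e^{zy-\psi(z)}$ with $z=Z_i(t_{ij})$. The dominating measure $\mu_0$ is a nondegenerate probability measure on $\mathbb R$ with all exponential moments.

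**(A3)** Almost surely, $\sup_t|Z_i(t)|\le B$ and $\|Z_i\|_\alpha\le B$, where $B>0$ and $\alpha\ge0$ are fixed.

Condition (A2) includes (1.1) with Gaussian errors, as well as logistic and Poisson models. The case $\alpha=0$ allows arbitrary bounded measurable trajectories. The two conditions imply (A1). Indeed, $p_z\ge p_{-B}\wedge p_B$ for $|z|\le B$ by concavity of $z\mapsto\log p_z$, so we may take

$$c=\int (p_{-B}\wedge p_B)\,d\mu_0,\qquad r=\frac{p_{-B}\wedge p_B}{c},\qquad R=f(t)\,dt\otimes r\mu_0,\qquad F=Ce^{2B|y|}. \tag{2.1}$$

Fix $f,\mu_0,B,\alpha$, and let all $m_i=m$. Let $\mathcal D_{n,m}$ be the supremum of $\|Q-Q^G\|$ over trajectory laws satisfying (A3). Let $\mathcal D'_{n,m}$ be the supremum of $\|Q_+-Q_-\|$ over pairs of such laws that give the same distribution to $(W_{11},W_{12})$. For $x\ge1$ define

$$\omega(x)=\begin{cases}x^{2/(2\alpha+1)},&0\le\alpha<1/2,\\ x\log(ex),&\alpha=1/2,\\ x,&\alpha>1/2.\end{cases}$$

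**Theorem 2.** *Under* (A2) *and* (A3), *there is a constant $C=C(f,\mu_0,B,\alpha)$ such that, for all $n\ge1$ and $m\ge3$,*

$$\frac1C\min\Big\{1,\frac{\omega(m)}n\Big\}\le \mathcal D'_{n,m}\le2\mathcal D_{n,m}\le C\sqrt{\frac{\omega(m)}n}.$$

*In particular, each of $\mathcal D_{n,m}$ and $\mathcal D'_{n,m}$ tends to zero if and only if $\omega(m)=o(n)$.*

The lower bound applies to every approximation determined by the law of two records. Once $\omega(m)$ is of order $n$, third-order dependence can be seen in the pooled data.

Theorem 1(i) gives a representation as a mixture of i.i.d. samples for all $m=o(n)$, whatever the smoothness. That range is also exact. By the *binary example* we mean the model with $f=1$, $Y\in\{-1,1\}$ and $Z_i(t)=z_0\xi_i$, where $0<z_0\le B$ and the $\xi_i$ are independent symmetric signs. Write $a=\tanh z_0$.

**Proposition 1.** *In the binary example, let all $m_i=m$, $n\to\infty$ and $\liminf m/n>0$. Then $Q$ stays at a positive total variation distance from the set of all mixtures of i.i.d. laws on $S^N$.*

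## 3. Consequences for inference

Call a statistic *pooled* if it is a symmetric function of the $N$ records. When the bound in Theorem 1(ii) tends to zero, the law of any pooled statistic is, up to $o(1)$, its law under independent sampling from $P_{\tau G}$, averaged over $G$. The statistic may be discontinuous and may include model selection or tuning based on the pooled records.

Call an event *$h$-local* if it has the form $\bigcap_{t\in[0,1]}E_t$, where $E_t$ depends only on the unordered collection of records with times in $[t-h,t+h]$. We assume that intersections over intervals of $t$ are measurable. The main example is the coverage event of a band whose endpoints at $t$ are computed from this window, for instance by local polynomial, local quantile or local likelihood fitting. The bandwidth and critical value must be nonrandom, or independent of the data as is the simulated critical value in [7].

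**Theorem 3.** *Assume* (A2) *and* (A3) *with $\alpha>1/2$. Let $\delta\to0$ and $h\to0$.*

(i) *If $\kappa h\log(1/h)\to0$, then*
$$\sup\big\{|Q(E)-P^N(E)|:\ E\text{ is }h\text{-local}\big\}\to0 .$$

(ii) *In the binary example, suppose that $1/h$ is an integer and $\kappa h\log(1/h)\to\gamma\in(0,\infty)$. Divide $[0,1]$ into intervals $I_k$ of length $h$. Fix $s>0$, define $u_h$ by $1-\Phi(u_h)=sh$, and let*
$$E=\Big\{\max_k\,(Nh)^{-1/2}\sum_{t_{ij}\in I_k}Y_{ij}\le u_h\Big\}.$$
*Then $P^N(E)\to e^{-s}$, whereas, with $\zeta$ standard normal,*
$$Q(E)\to\mathsf E\exp\big(-se^{a\sqrt{2\gamma}\,\zeta}\big).$$

Here $\Phi$ is the standard normal distribution function. The two limits in (ii) differ for all small $s$, since $\mathsf Ee^{a\sqrt{2\gamma}\zeta}>1$. Mixed Gumbel limits of this form go back to Mittal and Ylvisaker [17].

For a balanced design with $h\asymp N^{-1/5}$, the condition in (i) reads $m=o\{n^{1/4}(\log n)^{-5/4}\}$. For comparison, the sparse regime for splines in [5] corresponds to $mh\log^2n\to0$, with $h$ the knot spacing.

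Past this boundary one would like to correct the band by estimating $T$. In general the pooled data do not permit this.

**Corollary 1.** *Consider two fixed trajectory laws satisfying* (A2) *and* (A3), *with the same $P$ and with equivalent Gaussian measures $N(0,T)$ and $N(0,T')$. If all $m_i=m\ge3$ and $\omega(m)=o(n)$, their pooled samples are mutually contiguous.*

Indeed, the two Gaussian approximations arise by applying one Markov kernel to two fixed equivalent measures. For an example, take $Z=\xi_1\chi_1+\xi_2\chi_2$, where $\chi_1,\chi_2$ are small smooth bumps with disjoint supports and $\xi_1,\xi_2$ are symmetric signs with correlation in $(-1,1)$. Neither $P$ nor the two-dimensional range of $T$ depends on the correlation. Hence no pooled statistic estimates it consistently when $m=o(n)$.

## 4. Concluding remarks

For bounded trajectories with $\alpha>1/2$ under (A2), there are two separate transitions. At $mh\log(1/h)\asymp1$, local procedures begin to feel the dependence, but they feel it only through a Gaussian perturbation of the marginal law. At $m\asymp n$, that description can fail, as can every description by a mixture of independent samples.

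The results apply to varying coefficient models whose baseline covariates take finitely many values. One conditions on the covariates, checks the assumptions in each stratum, and adds the errors.

Condition (A1) is a real restriction. It excludes noiseless continuous trajectories, unbounded Gaussian random effects, and continuous subject-specific covariates recorded exactly. The theorems of [7] allow these features for one particular statistic, and are therefore not special cases of ours. Some restriction is necessary for a statement about all pooled statistics, since a continuous baseline covariate reveals the subject labels.

## Appendix: Proofs of theorems

We identify $u\in L^1(R^k)$ with the measure $uR^k$. For finite signed measures on $S^k$ and $S^l$, let $\mu*\nu$ be the symmetrization of $\mu\otimes\nu$. This operation is commutative and associative, and $\|\mu*\nu\|\le\|\mu\|\|\nu\|$. Put $p=c/2$.

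A quantity is *negligible* if it is $O(N^{-K})$ for every $K$. Since $n\le N$ and $\delta\ge N^{-1/2}$, a sum of $n^2$ uniformly negligible terms is $O(\delta)$. In proving Theorem 1 we may assume $\delta\le\delta_0$ for a small constant $\delta_0\le1$, because otherwise the bounds are trivial.

**Lemma 1.** *Let $\rho(u)=\int|u-u^\flat|\,dR$. Let $Y=\sum_{l\in A}w_l\xi_l$, where $A\subset\{1,\dots,n\}$ and the $\xi_l$ are independent, each distributed as $v$ or $G$. Then $\mathsf E\rho(Y)$ is negligible.*

*Proof.* For $R$-almost every $w$, the variable $Y(w)$ is sub-Gaussian with variance proxy $\tau^2F(w)^2$, and $\tau^2\le m/N\le N^{-1/2}$. For each $s\ge1$,

$$\mathsf E\rho(Y)\le2\mathsf E\int(|Y(w)|-\epsilon_N)_+\,dR\le 2\epsilon_N^{1-s}\,\mathsf E\int|Y(w)|^s\,dR\le C_sN^{-s/8}.\qquad\square$$

**Lemma 2.** *Let $g\in L^2(R^k)$ integrate to zero in each argument. If $\mu_1,\dots,\mu_{N-k}\ge pR$ are probability measures, then*
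$$\|g*\mu_1*\cdots*\mu_{N-k}\|\le\{k/(pN)\}^{k/2}\|g\|_{L^2}.$$

*Proof.* The density of $g*R^x$ is a degenerate U-statistic, so $\|g*R^x\|\le\binom{x+k}k^{-1/2}\|g\|_{L^2}$. Write $\mu_j=pR+(1-p)\mu_j'$ and expand. The number $X$ of factors $R$ is binomial with parameters $N-k$ and $p$. The identity $\binom{N-k}x/\binom{x+k}k=\binom N{x+k}/\binom Nk$ gives

$$\mathsf E\binom{X+k}k^{-1}\le p^{-k}\binom Nk^{-1}\le\Big(\frac k{pN}\Big)^k .$$

Jensen's inequality completes the proof. $\square$

### A.1. Proof of Theorem 1(i)

Number the records $j=1,\dots,N$, and let $l(j)$ be the subject of record $j$. Put $V_i=\sum_{l\le i}w_lv_l$ and

$$Q_i=\mathsf E\mathop{\ast}_{j=1}^N\big(\bar q+1\{l(j)>i\}v_{l(j)}+V_i^\flat\big).$$

All factors are probability densities, because $\sup|V_i^\flat|\le c/4$. We have $Q_0=Q$ and $Q_n=\mathsf EP_V^N$.

Fix $i$, and put $\mu_j=\bar q+1\{l(j)>i\}v_{l(j)}+V_{i-1}^\flat$. These densities are at least $p$ and are independent of $v_i$. Then

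$$Q_{i-1}=\mathsf E\mathop{\ast}_j\big(\mu_j+1\{l(j)=i\}v_i\big).$$

We compare both $Q_{i-1}$ and $Q_i$ with $\tilde Q_i=\mathsf E\mathop{\ast}_j(\mu_j+w_iv_i)$.

Corresponding factors of $Q_i$ and $\tilde Q_i$ differ in norm by at most $\rho(V_{i-1})+\rho(V_i)$. Also,
$$\|\mu_j+w_iv_i\|\le1+2\int(w_iF-p)_+\,dR\le1+Cw_i^2\le1+C/N .$$
By telescoping and Lemma 1, $\|Q_i-\tilde Q_i\|$ is negligible.

To compare $Q_{i-1}$ with $\tilde Q_i$, condition on $(v_l)_{l\ne i}$ and expand in $v_i$. Let $g_k=\mathsf Ev^{\otimes k}$, so that $g_1=0$ and $\|g_k\|_{L^2}\le|F|^k$. For a set $A$ of $k$ records, put $\Psi_A=g_k*\mathop{\ast}_{j\notin A}\mu_j$. Let $\Psi_k$ be the average of $\Psi_A$ over $k$-sets belonging to subject $i$, with $\Psi_k=0$ if $k>m_i$. Let $\Psi_k'$ be the average over all $k$-sets. The conditional difference is

$$\sum_{k=2}^N(a_k\Psi_k-a_k'\Psi_k'),\qquad a_k=\binom{m_i}k,\quad a_k'=w_i^k\binom Nk .$$

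Lemma 2 gives $\|\Psi_k'\|\le(Ck/N)^{k/2}$. If $A$ and $A'$ differ by exchanging $j$ and $j'$, then Lemma 2 applies to $\Psi_A-\Psi_{A'}$ with the kernel $g_k\otimes(\mu_j-\mu_{j'})$, whose norm is at most $2|F|^{k+1}$. Any two $k$-sets are connected by at most $k$ exchanges. After enlarging $C$, we obtain

$$\|\Psi_k-\Psi_k'\|\le(Ck/N)^{k/2}N^{-1/2},\qquad k\le m_i .$$

The choice of $w_i$ makes $a_2=a_2'$. Since $m_i-1\le Nw_i\le m_i$, both $a_k$ and $a_k'$ lie between $(1-k^2/m_i)m_i^k/k!$ and $m_i^k/k!$. Using $m_i^2\le N$, we get

$$\|Q_{i-1}-\tilde Q_i\|\le\sum_{k\ge2}\frac{m_i^k}{k!\sqrt N}\Big(\frac{Ck}N\Big)^{k/2}+\sum_{k\ge3}\frac{k^2m_i^{k-1}}{k!}\Big(\frac{Ck}N\Big)^{k/2}\le\frac{Cm_i^2}{N^{3/2}} .$$

Summing over $i$ and using $\sum_im_i^2\le mN$ proves (i). $\square$

### A.2. Proof of Theorem 1(ii)

We may assume that

$$\delta^2\{1+J(\kappa)\}\le\delta_0^2. \tag{A.1}$$

For a finite signed measure $\lambda$ on $S$, put $\mathrm{Poi}(\lambda)=e^{-\lambda(S)}\sum_{k\ge0}\lambda^{*k}/k!$. This is the law of a Poisson process when $\lambda\ge0$, and in general $\mathrm{Poi}(\lambda+\lambda')=\mathrm{Poi}(\lambda)*\mathrm{Poi}(\lambda')$. Write $\mathcal K(u)=\mathrm{Poi}(NP_u)$, and $\mathcal K\nu=\int\mathcal K(u)\,\nu(du)$ for a signed measure $\nu$ on $H$.

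The distance $\|\mathsf EP_V^k-\mathsf EP_{\tau G}^k\|$ is nondecreasing in $k$, and a Poisson variable of mean $N$ is at least $N$ with probability at least $1/2$. Hence

$$\|\mathsf EP_V^N-Q^G\|\le2\|\mathsf E\mathcal K(V)-\mathsf E\mathcal K(\tau G)\|. \tag{A.2}$$

Let $\Pi_i$ and $\Gamma_i$ be the laws of $w_iv$ and $w_iG$, and let $\Delta_i=\Pi_i-\Gamma_i$. We write convolution of measures on $H$ as a product. Telescoping twice gives Bergström's identity,

$$\prod_i\Pi_i-\prod_i\Gamma_i=\sum_i\Delta_i\prod_{l\ne i}\Gamma_l+\sum_{i<k}\Delta_i\Delta_k\prod_{l<k,\,l\ne i}\Gamma_l\prod_{l>k}\Pi_l . \tag{A.3}$$

For a bounded linear map $L$ between Hilbert spaces, define

$$[\nu]_L^2=\iint e^{\langle Lu,L\tilde u\rangle}\,\nu(du)\,\nu(d\tilde u)=\sum_{k\ge0}\frac1{k!}\Big|\int(Lu)^{\otimes k}\,\nu(du)\Big|^2 .$$

All instances used below are finite when $\delta_0$ is small. The series shows that $[\nu]_{L'}\le[\nu]_L$ if $|L'u|\le|Lu|$ for all $u$. Apply this on $H\oplus H$, using $|L(u+u')|^2\le2|Lu|^2+2|Lu'|^2$, to obtain

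$$[\nu\nu']_L\le[\nu]_{\sqrt2L}\,[\nu']_{\sqrt2L}. \tag{A.4}$$

Put $L_x=(2N/p)^{1/2}(I+xT)^{-1/2}$.

**Lemma 3.** *Write a summand of* (A.3) *as $\nu\,\mathrm{Law}(Y)$, where $\nu=\Delta_i$ or $\Delta_i\Delta_k$ and the Gaussian factors have total covariance $xT/N$. Then, up to a negligible term,*
$$\|\mathcal K\{\nu\,\mathrm{Law}(Y)\}\|\le[\nu]_{L_x/\sqrt2}.$$

*Proof.* The idea is to absorb one part of a shift $u$ into the Gaussian summand $Y_0$ of $Y$, and the rest into the Poisson sampling noise. Put $u''=(I+xT)^{-1}u$, so that $u-u''=xTu''$. The Cameron–Martin formula gives, for bounded measurable $g$,

$$\mathsf Eg(Y+u)=\mathsf E\{\mathcal E_u\,g(Y+u'')\},\qquad \mathcal E_u=\exp\{N\langle Y_0,u''\rangle-\tfrac12Nx\langle u'',Tu''\rangle\}. \tag{A.5}$$

We use this with $g=\mathcal K$, and replace $\mathcal K(Y+u'')$ by

$$\tilde{\mathcal K}=\mathrm{Poi}\{N(\bar q-p+Y^\flat)\}*\mathrm{Poi}\{N(p+u'')\}.$$

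The first factor is a probability measure that does not involve $u$. The second has density $D_u=\prod_w\{1+u''(w)/p\}$ with respect to $\mathrm{Poi}(NpR)$, where the product runs over the points of the process. Under the Gaussian and Poisson reference laws,

$$\mathsf E(\mathcal E_u\mathcal E_{\tilde u})=e^{Nx\langle u'',T\tilde u''\rangle},\qquad \mathsf E(D_uD_{\tilde u})=e^{(N/p)\langle u'',\tilde u''\rangle}.$$

After the replacement, the norm to be bounded is at most $\mathsf E|\int\mathcal E_uD_u\,\nu(du)|$, with $Y$ and the Poisson process independent. Moreover,
$$Nx\langle u'',Tu''\rangle+(N/p)|u''|^2\le(N/p)\langle u,(I+xT)^{-1}u\rangle .$$
The Cauchy–Schwarz inequality therefore bounds this norm by $[\nu]_{L_x/\sqrt2}$.

It remains to justify the replacement. The measure $\nu$ is a signed sum of at most four laws of variables $u=w_i\xi_i$ or $u=w_i\xi_i+w_k\xi_k$ as in Lemma 1. Take one such $u$, independent of $Y$. For small $\delta_0$ we have $\mathsf Ee^{N|u|^2/p}\le C$, and so $\mathsf E\mathcal E_u^2\le C$.

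The intensities of $\tilde{\mathcal K}$ and $\mathcal K(Y+u'')$ differ by a measure of total mass zero and norm at most $\eta=N\{\rho(Y)+\rho(Y+u'')\}$. Thus the two measures differ by at most $e^\eta-1$. Also $\|\tilde{\mathcal K}\|\le e^{N|u|^2/(2p)}$, by the second moment of $D_u$. Combining these bounds,

$$\|\tilde{\mathcal K}-\mathcal K(Y+u'')\|\le2e^{N|u|^2/(2p)}(\eta\wedge1).$$

Apply the Cauchy–Schwarz inequality under the probability measure with density $\mathcal E_u$, which leaves the law of $u$ unchanged. The replacement error is at most $C[\mathsf E\{\mathcal E_u(\eta\wedge1)\}]^{1/2}$. By (A.5),

$$\mathsf E\{\mathcal E_u(\eta\wedge1)\}\le C\{N\,\mathsf E\rho(Y)\}^{1/2}+N\,\mathsf E\rho(Y+u),$$

which is negligible by Lemma 1. $\square$

**Lemma 4.** *Under* (A.1), *for $0\le x\le\kappa$,*
$$[\Delta_i]_{L_x}\le C\delta\kappa_i\{b(x)/(1+x)\}^{1/2}.$$

*Proof.* Put $X=w_iL_xv$ and $X'=w_iL_xG$. Their moments of order at most two agree, and the third moment of $X'$ vanishes. We have
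$$\mathsf E|X|^4\le C\kappa_i^2b(x),\qquad \|\mathrm{Cov}X\|_{\rm op}\le C\kappa_i/(1+x).$$
In orthonormal coordinates,

$$|\mathsf EX^{\otimes3}|^2=\sum_{j,l}|\mathsf E(XX_jX_l)|^2\le\|\mathrm{Cov}X\|_{\rm op}\,\mathsf E|X|^4\le\frac{C\kappa_i^3b(x)}{1+x}.$$

By Minkowski's inequality, the terms of order at least four contribute at most
$$\mathsf E\big(|X|^4e^{|X|^2/2}\big)+\mathsf E\big(|X'|^4e^{|X'|^2/2}\big)$$
to $[\Delta_i]_{L_x}$. The first expectation is at most $C\,\mathsf E|X|^4$, since $|X|\le C\delta$. For small $\delta_0$, Gaussian moment bounds show that the second is at most $C(\mathsf E|X'|^2)^2\le C\,\mathsf E|X|^4$. Hence

$$[\Delta_i]_{L_x}\le C\kappa_i^{3/2}\{b(x)/(1+x)\}^{1/2}+C\kappa_i^2b(x).$$

Since $b$ is nonincreasing, $\kappa_i(1+x)b(x)\le\delta^2\{b(0)+J(\kappa)\}\le C$. The second term is therefore bounded by a multiple of the first. Finally, $\kappa_i^{1/2}\le\delta$. $\square$

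Let $x_k=\kappa_1+\dots+\kappa_k$. In the first sum of (A.3) we have $x=\kappa-\kappa_i$, and in the second $x=x_k-\kappa_i-\kappa_k$. Changing $x$ by at most $2$ changes $b(x)/(1+x)$ by at most a constant factor, because $\|T\|_{\rm op}\le|F|^2$. Lemmas 3 and 4 and (A.4) now give

$$\begin{aligned}\|\mathsf E\mathcal K(V)-\mathsf E\mathcal K(\tau G)\|&\le C\delta+C\delta\kappa\Big\{\frac{b(\kappa)}{1+\kappa}\Big\}^{1/2}+C\delta^2\sum_k\kappa_k\,x_k\frac{b(x_k)}{1+x_k}\\&\le C\delta+C\delta J(\kappa)^{1/2}+C\delta^2J(\kappa).\end{aligned}$$

The last step uses the monotonicity of $b$ twice. Together with (A.1), (A.2) and part (i), this proves (ii). $\square$

### A.3. Proof of Theorem 2

**Lemma 5.** *Suppose that almost surely $v=\sum_{l\ge1}\beta_le_l$ with $\sum_l\beta_l^2/s_l\le1$, where the $e_l$ are fixed and orthonormal and $s_1\ge s_2\ge\dots>0$. Then, for every $d$,*
$$J(\kappa)\le\sum_{l\le d}s_l+\kappa s_{d+1}^2 .$$

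*Proof.* By the Cauchy–Schwarz inequality, $\langle v,u\rangle^2\le\sum_ls_l\langle u,e_l\rangle^2$ for every $u$. Take $u=(I+xT)^{-1}v$, take expectations and integrate in $x$. This gives

$$J(\kappa)\le\sum_ls_l\langle e_l,\kappa T(I+\kappa T)^{-1}e_l\rangle\le\sum_ls_l\min(1,\kappa\,\mathsf E\beta_l^2).$$

Now use $\sum_{l>d}s_l\,\mathsf E\beta_l^2\le s_{d+1}^2$. $\square$

For $0\le\alpha<1$ and Lipschitz $g$, we shall use the inequality

$$\|g\circ z\|_\alpha\le C\{|g(0)|+\mathrm{Lip}(g)\|z\|_\alpha\}. \tag{A.6}$$

It is immediate for $\alpha=0$. For $0<\alpha<1$, Parseval's identity shows that $\|z\|_\alpha^2$ is equivalent to $\int z^2+\iint|z(s)-z(t)|^2|s-t|^{-1-2\alpha}$, computed for the even periodic extension on the circle. This gives (A.6).

*Upper bound.* The inequality $\mathcal D'_{n,m}\le2\mathcal D_{n,m}$ holds because the law of two records determines $\bar q$ and $T$. For $\alpha=0$, use $J(\kappa)\le Cm$. The case $\alpha\ge1$ follows from the case $\alpha=3/4$. So let $0<\alpha<1$.

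In $L^2(r\mu_0)$ we have
$$p_z/r=e^{-\psi(z)}\sum_{j\ge0}z^j\phi_j,\qquad \phi_j(y)=\frac{y^j}{j!\,r(y)} .$$
The norms of the $\phi_j$ decay faster than any geometric sequence, since $\mu_0$ has all exponential moments. Apply Gram–Schmidt to obtain $\tilde\phi_j$, putting $\tilde\phi_j=0$ at dependent steps. Then $p_z/r=\sum_jg_j(z)\tilde\phi_j$, where $|g_j|+|g_j'|\le C2^{-j}$ on $[-B,B]$. By (A.6),

$$\sum_j2^j\|g_j\circ Z\|_\alpha^2\le C. \tag{A.7}$$

Consequently $q$, and hence $v$, lies in a fixed ellipsoid of $L^2(dt\otimes r\mu_0)$ with squared semiaxes $C2^{-j}(1+l)^{-2\alpha}$. At most $C\epsilon^{-1/(2\alpha)}$ of these exceed $\epsilon$. The identity map into $L^2(R)$ is bounded, so Lemma 5 applies with $s_l\le Cl^{-2\alpha}$.

Take $d=\lfloor m^{1/(2\alpha+1)}\rfloor$ and use $\kappa\le m$. This yields

$$1+J(\kappa)\le C\omega(m)/m, \tag{A.8}$$

also for unequal $m_i$. Theorem 1(ii), with $\delta^2=m/n$, gives the upper bound.

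*Lower bound.* We construct two laws that differ only in a three-way sign interaction. They are separated by a cubic statistic, in the spirit of the signed triangle test of [4].

Choose $x\in[1,m]$ with $\omega(x)=\min\{\omega(m),n\}$. Divide $[0,1]$ into thirds, indexed by $k=1,2,3$. If $\alpha\le1/2$, put $d=\lfloor x^{1/(2\alpha+1)}\rfloor$, and for $1\le l\le d$ let $\chi_{lk}(t)=\sqrt6\sin(6\pi lt)$ on the $k$th third and zero elsewhere. If $\alpha>1/2$, put $d=1$ and let $\chi_{1k}$ be a smooth bump of unit $L^2$ norm inside the $k$th third. In both cases these functions are orthonormal and uniformly bounded, and $\|\chi_{lk}\|_\alpha\le Cl^\alpha$.

For a small constant $a_0>0$, put

$$\pi_l=l^{2\alpha}/x,\qquad \theta_l=a_0l^{-\alpha}(x/n)^{1/2},\qquad 1\le l\le d .$$

Then

$$\sum_l\pi_l\le1,\qquad n\pi_l\theta_l^2=a_0^2,\qquad d\le\sqrt n,\qquad |\theta|^2:=\sum_l\theta_l^2\asymp\min\{1,\omega(m)/n\}. \tag{A.9}$$

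Let $\ell$ equal $l$ with probability $\pi_l$, and $0$ otherwise. Independently, let $(\xi_1,\xi_2,\xi_3)$ be uniform on the sign vectors with product $+1$ for the first law, and with product $-1$ for the second. Put $Z=0$ if $\ell=0$. Otherwise define $Z$ by

$$\psi'(Z(t))-\psi'(0)=(n/m)^{1/2}\theta_\ell\sum_{k=1}^3\xi_k\chi_{\ell k}(t).$$

The amplitude is at most $a_0\ell^{-\alpha}$, and $\psi'$ has a smooth local inverse. Thus (A3) holds for small $a_0$, by (A.6) if $\alpha\le1/2$ and by smoothness of the bumps otherwise. Two records involve at most two of the signs, and any two signs are independent and symmetric under both laws. So the two laws give the same distribution to $(W_{11},W_{12})$.

For one subject, define
$$X_{lk}=N^{-1/2}\sum_{j=1}^m\frac{\chi_{lk}(t_j)}{f(t_j)}\{Y_j-\psi'(0)\}.$$
Let $S_{lk}$ be the sum of these variables over subjects. Consider the pooled statistic
$$U=|\theta|^{-1}\sum_l\theta_lS_{l1}S_{l2}S_{l3}.$$

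We have $\mathsf E(X_{lk}\mid Z)=\theta_l\xi_k1\{\ell=l\}$, so $\mathsf EX_{lk}=0$. Each record contributes to only one value of $k$. Hence

$$\mathsf E_\pm U=\pm\frac{(m-1)(m-2)}{m^2|\theta|}\sum_ln\pi_l\theta_l^4=\pm\frac{(m-1)(m-2)}{m^2}\,a_0^2|\theta| . \tag{A.10}$$

We next show that $\mathsf E_\pm U^2\le C$. For nonempty $A\subset\{1,2,3\}$, put $X_{lA}=\prod_{k\in A}X_{lk}$. We claim that

$$n\,\mathsf E\Big(\sum_lz_lX_{lA}\Big)^2\le C\sum_lz_l^2\qquad\text{for all }z\in\mathbb R^d. \tag{A.11}$$

If $A$ has one element, the conditional variance of the sum is at most $C\sum_l z_l^2/n$ by orthonormality. The conditional mean contributes $a_0^2\sum_l z_l^2$ to the left side.

If $A$ has $s\ge2$ elements, note that the conditionally centred part of $X_{lk}$ has $2s$th moment at most $C(m/N)^s=Cn^{-s}$. Hölder's inequality and (A.9) give

$$n\sum_l\mathsf EX_{lA}^2\le Cn\sum_l(\pi_l\theta_l^{2s}+n^{-s})\le C(|\theta|^2+d/n)\le C,$$

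and (A.11) follows by the Cauchy–Schwarz inequality.

Expand $\mathsf E\prod_kS_{lk}S_{l'k}$ according to which of the six factors come from the same subject. Partitions with a singleton contribute zero. Every other partition contributes a constant in $[0,1]$ times a product over its blocks, each block giving $n$ times its joint moment.

By (A.11), a block containing both $l$-factors and $l'$-factors gives a matrix in $(l,l')$ with bounded operator norm. A block containing only one kind gives a bounded function of $l$ or of $l'$. The operator norm is submultiplicative under entrywise products. So every partition with a mixed block contributes at most $C$ to $\mathsf EU^2$. The only remaining partition consists of the two unmixed triples, and it contributes at most $(\mathsf EU)^2\le C$.

Finally,
$$(\mathsf E_+U-\mathsf E_-U)^2\le\|Q_+-Q_-\|\,(\mathsf E_+U^2+\mathsf E_-U^2).$$
With (A.9) and (A.10), this proves the lower bound. $\square$

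### A.4. Proof of Proposition 1

Let $\Sigma=\sum_{ij}Y_{ij}$ and $s=\pi\lceil\delta\rceil/(am)$. The sequence $s\sqrt N$ is bounded away from zero and infinity. Passing to subsequences, assume that $s\sqrt N\to\sigma$. Let $\chi(u)=(1-2|u|/a)_+$, and consider the bounded statistic

$$\phi=\chi(\Sigma/N)\cos\{s(\Sigma-aN)\}.$$

Under $Q$, given the signs, $\Sigma$ has mean $am\sum_i\xi_i$ and variance $N(1-a^2)$. Also $s(am\sum_i\xi_i-aN)\in2\pi\mathbb Z$, and $\Sigma/N\to0$ in probability. The central limit theorem gives
$$\mathsf E_Q\phi\to e^{-\sigma^2(1-a^2)/2}.$$

Under any i.i.d. law with $\mathsf EY=\vartheta$, we may replace $\chi(\Sigma/N)$ by $\chi(\vartheta)$ at a cost $O(N^{-1/2})$. Hence, uniformly over such laws,

$$\mathsf E\phi\le\chi(\vartheta)\{1-(1-\vartheta^2)\sin^2s\}^{N/2}+o(1)\le e^{-\sigma^2(1-a^2/4)/2}+o(1).$$

The same bound holds for mixtures, and its limit is strictly smaller than the limit under $Q$. $\square$

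### A.5. Proof of Theorem 3

Divide $[0,1]$ into $M=\lfloor1/h\rfloor$ equal blocks.

**Lemma 6.** *Let $M\to\infty$. Let $\Lambda$ be the law of a Poisson process of records and $\Lambda'$ another point process law, both allowed to vary with $M$. For a union $A$ of blocks, let $D_A$ be the density of $\Lambda'$ with respect to $\Lambda$ after restriction to $A$. Suppose that, for all fixed $k$ and $\epsilon>0$,*

$$\Lambda(D_A<1-\epsilon)+\Lambda'(D_A>1+\epsilon)=o(M^{-k}) \tag{A.12}$$

*uniformly over unions of at most $3k$ blocks. Then $\Lambda'(E)-\Lambda(E)\to0$ uniformly over $h$-local events.*

*Proof.* Let $B_j$ be the event that $E_t$ fails for some $t$ in block $j$. It depends on at most three consecutive blocks. Fix $\lambda>1$, and take the longest initial segment of indices for which $\sum_j\Lambda(B_j)\le\lambda$. Let $X$ count the events $B_j$ that occur in this segment.

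Under $\Lambda$, events with indices congruent modulo $3$ are independent. Hölder's inequality gives $\mathsf E_\Lambda3^X\le e^{9\lambda}$, so $\mathsf E_\Lambda\binom Xk\le2^{-k}e^{9\lambda}$.

For an intersection $B'$ of $k$ of the events, (A.12) implies
$$|\Lambda'(B')-\Lambda(B')|\le\epsilon\Lambda(B')+o(M^{-k}).$$
Summing over such intersections shows that $\mathsf E_{\Lambda'}\binom Xk-\mathsf E_\Lambda\binom Xk\to0$ for each $k$. The Bonferroni inequalities then give $\Lambda'(X=0)-\Lambda(X=0)\to0$.

If the segment contains all indices, then $E=\{X=0\}$. Otherwise $E\subset\{X=0\}$ and $\Lambda(X=0)\le e^{-(\lambda-1)/3}$. Letting $\lambda\to\infty$ finishes the proof. $\square$

*Proof of* (i). Since $\kappa\le\sqrt N$ eventually, we may enlarge $h$ to ensure $M\le N$. By Theorem 1 and (A.8), we may replace $Q$ by $Q^G$.

Apply (A.7) with $\alpha$ replaced by $\min(\alpha,3/4)>1/2$. Since $G$ and $v$ have the same covariance, the Sobolev embedding gives
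$$\mathsf E\sup_t\int G(t,y)^2\,r(y)\,\mu_0(dy)\le C .$$
It therefore suffices to compare $P^N$ with $P_{\tau g}^N$, uniformly over those $g$ for which this supremum is at most a fixed constant. We do so by two uses of Lemma 6.

First take $\Lambda=\mathrm{Poi}(NP')$ and $\Lambda'=(P')^N$, where $P'$ is $P$ or $P_{\tau g}$. Let $\beta=O(k/M)$ be the probability that a visit falls in $A$, and let $x$ be the number of records there. For $x\le N$,

$$D_A=e^{N\beta}(1-\beta)^{N-x}\prod_{j<x}(1-j/N).$$

Compare $\sum_{j<x}\log(1-j/N)$ with integrals from above and below, and use $0\le y\log(y/y')-y+y'\le(y-y')^2/y'$. This gives

$$\exp\Big\{-\frac{(x-N\beta)^2}{N(1-\beta)}\Big\}\le D_A\le\frac1{1-\beta};$$

see also [9] for the upper bound. By Bernstein's inequality, the left side of (A.12) is eventually at most $2\exp\{-c'\min(M,\sqrt N)\}$, where $c'>0$ depends on $k$ and $\epsilon$. So (A.12) holds.

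Next take $\Lambda=\mathrm{Poi}(NP)$ and $\Lambda'=\mathrm{Poi}(NP_{\tau g})$. Put $\eta=(\tau g)^\flat/\bar q$. Then $\sup|\eta|\le N^{-1/8}/4$, and
$$\sigma^2:=N\int_A\eta^2\,dP=O(\kappa/M)=o(1/\log M).$$
For $1\le|s|\le N^{1/8}$,

$$\mathsf E_\Lambda D_A^s=\exp\Big[N\int_A\{(1+\eta)^s-1-s\eta\}\,dP\Big]\le e^{Cs^2\sigma^2}.$$

Markov's inequality, with $s=1+K\log M$ and $s=-K\log M$, bounds the left side of (A.12) by $M^{-K\log(1+\epsilon)+o(1)}$. Since $K$ is arbitrary, (A.12) holds.

Thus $P_{\tau g}^N$, $\mathrm{Poi}(NP_{\tau g})$, $\mathrm{Poi}(NP)$ and $P^N$ agree asymptotically on $h$-local events. This proves (i).

*Proof of* (ii). Here $G(t,y)=a\zeta y$. For fixed $\zeta$ and large $N$, no clipping occurs, and under $P_{\tau G}$ the response has mean $\tau a\zeta$ and is independent of time. The hypotheses imply $h\ge N^{-2/3}$ eventually, so the first comparison above allows us to Poissonize.

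The normalized block sums are then independent, with variance one and mean $a\zeta\sqrt{\kappa h}$. Each unnormalized sum can be written as a sum of $\lceil Nh\rceil$ i.i.d. variables with bounded exponential moments and variance bounded below. For such sums, Cramér's theorem [18] states that the ratio of the standardized tail to the normal tail tends to one, uniformly for nonnegative arguments of order $o\{(Nh)^{1/6}\}$.

Since $u_h\sim\{2\log(1/h)\}^{1/2}$, each block exceeds $u_h$ with probability

$$\{1+o(1)\}\{1-\Phi(u_h-a\zeta\sqrt{\kappa h})\}=\{1+o(1)\}\,sh\,e^{a\sqrt{2\gamma}\zeta}.$$

Hence $P_{\tau G}^N(E)\to\exp(-se^{a\sqrt{2\gamma}\zeta})$. Taking $\zeta=0$ gives the first limit. Dominated convergence and Theorem 1 give the second. $\square$
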